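\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\diag}{diag}

\title[A Hermite--Biehler theorem for matrix polynomials]
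{Horn's inequalities and a Hermite--Biehler theorem for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper extends the Hermite--Biehler theorem to monic Hurwitz stable matrix polynomials whose odd and even parts have a self-adjoint quotient. For every size and every degree $n\ge2$, we determine which triples can occur as the zeros of the even part, the zeros of the odd part, and the eigenvalues of one matrix formed from the outer coefficients. The answer is a system of multiplicative Horn inequalities, in which an explicit subfamily is strict. Multiple zeros are allowed, and every admissible triple comes from a polynomial with real coefficients. For scalar polynomials the conditions amount to interlacing. For $2\times2$ polynomials they also require that $n$ numbers be the sides of a polygon. The proof deforms a solution of Horn's problem until its spectral curve is irreducible, and then chooses a real determinantal representation of that curve by means of theta functions.
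\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

In what follows $p,m,n,N$ are positive integers, $I_p$ is the $p\times p$ identity matrix and $A^*$ is the conjugate transpose of $A$. The notation $A\succ0$ ($A\succeq0$) means that $A$ is positive definite (semidefinite). For a rational matrix function $R$ we put $R^\vee(z)=R(\bar z)^*$, and we call $R$ \emph{self-adjoint} if $R^\vee=R$. The \emph{zeros} of a square matrix polynomial are those of its determinant. Zeros and eigenvalues are always listed with multiplicities.

Consider a monic $p\times p$ matrix polynomial, split into its even and odd parts:
\[
F(z)=I_pz^n+A_1z^{n-1}+\dots+A_n=F_e(z^2)+zF_o(z^2),\qquad n\ge2 .
\]
It is \emph{Hurwitz stable} if all its zeros have negative real parts. For $p=1$ the zeros of the two parts are completely understood.

\begin{theorem*}[\textit{Hermite--Biehler theorem}] \cite[Chapter XV]{Gan}
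A monic real polynomial $f$ of degree $n\ge2$ is Hurwitz stable if and only if its coefficient of $z^{n-1}$ is positive and the zeros of $f_e$ and $f_o$ are negative, simple and interlacing, the one nearest to the origin being a zero of $f_e$.
\end{theorem*}

Let $\cH_{n,p}$ be the set of monic Hurwitz stable $p\times p$ polynomials of degree $n$ for which $F_oF_e^{-1}$ is self-adjoint. Zhan and Dyachenko \cite{ZD} described this class by block Hankel matrices. Zhan \cite{Zhan} described it through the Herglotz--Nevanlinna property of $-F_oF_e^{-1}$, and showed that the zeros of $F_e$ and $F_o$ are negative. Later work deals with continued fractions and coefficients \cite{CR1,CR2} and with nonmonic polynomials \cite{NHZ,ZNKH}. The paper \cite{Zhan} ends by raising the question of a matrix Hermite--Biehler theorem, together with an example in which $F_e$ and $F_o$ have a common zero.

Such a theorem cannot be a stability test in terms of these zeros, because a stable and an unstable polynomial may share them (Example~\ref{ExNoTest}). What can be extended is the description of all configurations that stable polynomials produce. By themselves, the zeros of $F_e$ and $F_o$ only have to interlace with step $p$ (Corollary~\ref{CorTwo}), a pattern familiar from orthogonal matrix polynomials \cite{DL}. This misses a part of the scalar picture. For $p=1$ the zeros also determine the ratio of the value of $f_o/f_e$ at the origin to its leading coefficient at infinity. For $p>1$ this ratio is the matrix
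\begin{equation}\label{Gamma}
\Gamma_F=\begin{cases}A_1A_{n-1}A_n^{-1},& n\text{ odd},\\ A_1^{-1}A_{n-1}A_n^{-1},& n\text{ even},\end{cases}
\end{equation}
and in general the zeros fix only its determinant. We find all the relations between the zeros of $F_e$, the zeros of $F_o$ and the eigenvalues of $\Gamma_F$.

We first solve the problem for rational matrix functions. A \emph{pair} of size $(N,p)$ consists of an $N\times N$ matrix $K\succ0$ and an $N\times p$ matrix $W$ of rank $p$. With it we associate
\begin{gather*}
L=K+WW^*,\qquad T(z)=W^*(z+K)^{-1}W,\qquad S(z)=I_p+T(z),\\
\chi(z,y)=\det(z+K+yWW^*)=\det(z+K)\det\bigl(I_p+yT(z)\bigr).
\end{gather*}
Thus $-S$ is a Herglotz--Nevanlinna function, and $\det S(z)=\det(z+L)/\det(z+K)$. By \emph{data} of size $(N,p)$ we mean three lists
\[
\alpha_1\ge\dots\ge\alpha_N>0,\qquad \beta_1\ge\dots\ge\beta_N>0,\qquad
\kappa_1\ge\dots\ge\kappa_p>1=\kappa_{p+1}=\dots=\kappa_N .
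\]
The data of a pair are the eigenvalues of $K$, $L$ and $K^{-1}L$, respectively. Then $\kappa_1,\dots,\kappa_p$ are the eigenvalues of $S(0)$, and
\begin{equation}\label{Prod}
\prod_{k=1}^N\beta_k=\prod_{i=1}^N\alpha_i\prod_{j=1}^N\kappa_j .
\end{equation}
The data can be read off from $\chi(z,0)$, $\chi(z,1)$ and $\chi(0,y)$. We call a pair \emph{$m$-cyclic} if $N=mp$ and its Krylov matrix $[\,W\ \ KW\ \cdots\ K^{m-1}W\,]$ is nonsingular. These are the pairs that come from monic stable polynomials (Lemma~\ref{LemReal}).

For $\cI=\{i_1<\dots<i_r\}\subset\{1,\dots,N\}$ put
\[
\lambda(\cI)=(i_r-r,\dots,i_1-1),\qquad d(\cI)=\#\bigl(\cI\cap\{1,\dots,p\}\bigr).
\]
Three such sets $(\cI,\cJ,\cK)$ with $1\le r<N$ form a \emph{Horn triple of order $r$} if the Littlewood--Richardson coefficient $c^{\lambda(\cK)}_{\lambda(\cI)\lambda(\cJ)}$ is positive. By the theorems of Klyachko \cite{Kly1} and Knutson and Tao \cite{KT}, these are the triples generated by Horn's recursion \cite{Horn}; see the survey \cite{Ful}. For $r=1$ they are $(\{i\},\{j\},\{i+j-1\})$.

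\begin{theorem}\label{ThmHorn}
For data $(\alpha,\beta,\kappa)$ of size $(mp,p)$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] They are the data of an $m$-cyclic pair.
\item[(ii)] They are the data of an $m$-cyclic pair of real matrices.
\item[(iii)] Equality \eqref{Prod} holds, and for every Horn triple of every order $r$,
\begin{equation}\label{Horn}
\prod_{k\in\cK}\beta_k\le\prod_{i\in\cI}\alpha_i\prod_{j\in\cJ}\kappa_j,
\end{equation}
with strict inequality whenever $r\ne m\,d(\cJ)$.
\end{enumerate}
\end{theorem}

For arbitrary pairs, the description of the data by \eqref{Prod} and the weak inequalities \eqref{Horn} is Klyachko's solution of the multiplicative Horn problem \cite{Kly2}. It gives the closure of the set in Theorem~\ref{ThmHorn}. It does not tell whether a given point is attained, even an interior one, because the Krylov matrix might be singular for all pairs with these data. Deciding this is the main work of the paper.

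We do so on the curve $\chi=0$, whose link with Horn's problem was studied by Speyer \cite{Spe}. We show that an irreducible pair can be replaced, without changing its data, by one whose curve has a single component (Proposition~\ref{ProCurve}). Then we apply the following result.

\begin{theorem}\label{ThmDet}
Let $\chi$ be the polynomial of a pair. Let $\chi_0$ be an irreducible factor of $\chi$ in $\C[z,y]$, monic in $z$, of degree $q\ge1$ in $y$ and of degree $mq$ in $z$. Then $\chi_0$ is the polynomial of a real $m$-cyclic pair of size $(mq,q)$.
\end{theorem}

That $\chi_0$ has some real symmetric determinantal representation is the theorem of Helton and Vinnikov \cite{HV}. Gurvits and Rodman \cite{GR} used it to pass from matrix polynomials with real zeros to symmetric pencils. The new point in Theorem~\ref{ThmDet} is $m$-cyclicity, which allows us to go in the opposite direction.

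Our main result is Theorem~\ref{ThmMain}. For $n=2m+1$ it says that some $F\in\cH_{n,p}$ has $-\alpha_i$ as the zeros of $F_e$, $-\beta_k$ as the zeros of $F_o$ and $\kappa_1,\dots,\kappa_p$ as the eigenvalues of $\Gamma_F$ exactly when these numbers are data satisfying (iii). The polynomial can then be chosen real. For even $n$ a subfamily of the same inequalities appears. For $p=2$ the inequalities beyond interlacing express that $n$ explicit numbers are the sides of a polygon (Corollary~\ref{CorPolygon}).

The rest of the paper has two parts. Section~\ref{SecProof} proves Theorems~\ref{ThmHorn} and~\ref{ThmDet}. Section~\ref{SecMain} derives the results on matrix polynomials and gives examples.

\section{Proof of the Horn theorem for rational matrix functions}\label{SecProof}

We begin with the usual translation of Horn's inequalities into the language of flags.

\begin{definition}
A \emph{weighted triple of flags} in an $N$-dimensional complex space consists of complete flags $0=E^s_0\subset\dots\subset E^s_N$ and real weights $w^s_1\le\dots\le w^s_N$, $s=1,2,3$, such that the sum of all $3N$ weights is zero. For a subspace $U$ put
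\[
\pos_sU=\{i:\ U\cap E^s_i\ne U\cap E^s_{i-1}\},\qquad
\deg U=\sum_{s=1}^3\ \sum_{i\in\pos_sU}w^s_i .
\]
The triple is \emph{stable} if $\deg U>0$ for every proper nonzero subspace $U$. The weights of data satisfying \eqref{Prod} are
\begin{equation}\label{Weights}
w^1_i=\log\alpha_{N+1-i},\qquad w^2_i=\log\kappa_{N+1-i},\qquad w^3_i=-\log\beta_i .
\end{equation}
\end{definition}

Write $\cI^\dagger=\{N+1-i:i\in\cI\}$, and compare sets of equal size term by term in increasing order. We need two facts from Schubert calculus \cite{Ful}.
\begin{enumerate}
\item[(S1)] For every Horn triple and any three flags, some subspace $U$ satisfies $\pos_1U\le\cI^\dagger$, $\pos_2U\le\cJ^\dagger$ and $\pos_3U\le\cK$.
\item[(S2)] For three generic flags and every proper nonzero subspace $U$, some Horn triple satisfies $\pos_1U=\cI^\dagger$, $\pos_2U=\cJ^\dagger$ and $\pos_3U\ge\cK$.
\end{enumerate}
Indeed, the three Schubert varieties in (S1) have intersection number $c^{\lambda(\cK)}_{\lambda(\cI)\lambda(\cJ)}$. In (S2), Kleiman's theorem \cite{Kle} shows that the three Schubert classes given by the positions of $U$ have a nonzero product. This means that $c^\nu_{\lambda(\cI)\lambda(\cJ)}>0$ for some $\nu\subseteq\lambda(\pos_3U)$.

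The next statement is the standard necessity argument, with its case of equality.

\begin{proposition}\label{ProNec}
The data of every pair satisfy \eqref{Horn}. If equality holds for a Horn triple of order $r$, then $K$ and $L$ have a common invariant subspace of dimension $r$ on which $WW^*$ has rank $d(\cJ)$.
\end{proposition}

\begin{proof}
Regard $G_0=I_N$, $G_1=K$, $G_2=L$ and $G_3=I_N$ as Hermitian forms, and write $G(u)=u^*Gu$. The operator $G_{s-1}^{-1}G_s$ has the eigenvalues $\exp w^s_i$. Let $E^s$ be the flag spanned by corresponding $G_{s-1}$-orthonormal eigenvectors, and take $U$ from (S1).

Fix $s$, and let $l_1<\dots<l_r$ be the elements of $\cI^\dagger$, $\cJ^\dagger$ or $\cK$, according as $s=1,2,3$. There is a $G_{s-1}$-orthonormal basis $u_1,\dots,u_r$ of $U$ with $u_a\in E^s_{l_a}$. By Hadamard's inequality,
\[
\frac{\det (G_s|_U)}{\det (G_{s-1}|_U)}\le\prod_{a=1}^rG_s(u_a)\le\prod_{a=1}^r\exp w^s_{l_a}.
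\]
The three left-hand sides have product $1$, which gives \eqref{Horn}. In the case of equality, each $u_a$ is an eigenvector of $G_{s-1}^{-1}G_s$ with eigenvalue $\exp w^s_{l_a}$. So $U$ is invariant under $K$ and $L$, and the eigenvalues of $K^{-1}L$ on $U$ are $\kappa_j$, $j\in\cJ$. Exactly $d(\cJ)$ of them differ from $1$.
\end{proof}

Call a pair \emph{irreducible} if $K$ and $L$ have no common invariant subspace other than $0$ and $\C^N$. The following proposition, and the fixed point construction behind it, are due to Kapovich, Leeb and Millson \cite{KLM}. We prove it in the form needed here.

\begin{proposition}\label{ProIrr}
If the weights \eqref{Weights} of some data are carried by a stable triple of flags, then these are the data of an irreducible pair.
\end{proposition}

\begin{proof}
For a positive definite form $G$ on $\C^N$, let $\phi_s(G)$ be the form whose matrix is $\diag(\exp w^s_i)$ in a $G$-orthonormal basis adapted to $E^s$. The map $\phi=\phi_3\phi_2\phi_1$ is continuous and preserves determinants.

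Suppose that $\phi$ has no fixed point. Consider $H\mapsto\log\phi(e^H)$ on traceless Hermitian matrices, followed by the radial retraction onto a large ball. Brouwer's theorem yields an unbounded sequence of forms $G$ with $\det G=1$ and $\phi(G)=G^t$, where $t>1$ depends on $G$. Pass to a subsequence along which, for some $r$, the ratio of the $(r+1)$st to the $r$th smallest eigenvalue of $G$ tends to infinity, and the span of the $r$ lowest eigenvectors tends to a subspace $U$. The forms $\phi_1(G)$, $\phi_2\phi_1(G)$ and $\phi(G)$ lie between fixed positive multiples of $G$. Hence they have the same two properties, with the same $U$.

Let $\pi(G)$ be the product of the $r$ smallest eigenvalues of $G$. We claim that every sequence with these two properties satisfies
\begin{equation}\label{Liminf}
\liminf\frac{\pi(\phi_s(G))}{\pi(G)}\ge e^w,\qquad w=\sum_{i\in\pos_sU}w^s_i .
\end{equation}
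Let $\widehat G$ and $\widehat G'$ be the forms induced on $\bigwedge^r\C^N$ by $G$ and $\phi_s(G)$. Their least eigenvalues are $\pi(G)$ and $\pi(\phi_s(G))$, and these are negligible compared with their other eigenvalues. Let $\xi$ be a unit Pl\"ucker vector of $U$. For a basis $(e_i)$ adapted to $E^s$, let $\mathcal E$ be the span of the products $e_{i_1}\wedge\dots\wedge e_{i_r}$ of total weight less than $w$. This space does not depend on the basis, and $\xi\notin\mathcal E$.

Let $v$ be a unit lowest eigenvector of $\widehat G'$, chosen so that $v\to\xi$. Let $u$ be its $\widehat G$-orthogonal projection onto $\mathcal E$. Then
\[
\pi(\phi_s(G))=\widehat G'(v)\ge e^w\,\widehat G(v-u)\ge e^w\,\pi(G)\,\|v-u\|^2 .
\]
In particular $\widehat G(v-u)=O(\pi(G))$, so $v-u$ is bounded and its distance from $\C\xi$ tends to zero. Since $v\to\xi\notin\mathcal E$, it follows that $u\to0$. This proves \eqref{Liminf}.

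Applying \eqref{Liminf} three times, we get $\liminf\pi(\phi(G))/\pi(G)\ge e^{\deg U}>1$. But $\pi(G)\le1$, so $\pi(\phi(G))=\pi(G)^t\le\pi(G)$. This contradiction shows that $\phi$ has a fixed point.

Choose coordinates in which the fixed point is $I_N$, and put $K=\phi_1(I_N)$ and $L=\phi_2(K)$. The matrices $K$, $K^{-1}L$ and $L^{-1}$ have the eigenvalues $\exp w^s_i$, $s=1,2,3$. So $L-K=WW^*$ with $W$ of rank $p$, and the pair $(K,W)$ has the given data. If $U$ is invariant under $K$ and $L$, then the eigenvalues of these three matrices on $U$ are $\exp w_i^s$, $i\in\pos_sU$. The product of the matrices is $I_N$, whence $\deg U=0$. By stability the pair is irreducible.
\end{proof}

Irreducibility of a pair does not prevent $\chi$ from having several different factors. The next proposition removes them while the data stay fixed. The commutator identity in its proof is modelled on the Hamiltonian vector fields of Sklyanin's bracket \cite{Skl}, but it is verified directly.

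\begin{proposition}\label{ProCurve}
The data of an irreducible pair are also the data of a pair whose polynomial $\chi$ is a power of an irreducible polynomial.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of irreducible pairs with the given data. It is open in the set of all pairs with these data. Every $(K,W)\in\mathcal N$ has the following two properties.
\begin{enumerate}
\item[(P1)] A constant Hermitian matrix that commutes with $S(z)$ for all $z$ is scalar.
\item[(P2)] Every nonconstant factor of $\chi$ depends on $y$.
\end{enumerate}
If (P1) failed, a nontrivial orthogonal projection $P$ would commute with all $W^*K^jW$. The ranges of the matrices $K^jWP$ would then span a nonzero subspace that is invariant under $K$ and $WW^*$ and orthogonal to the range of $W(I_p-P)$. If (P2) failed, an analytic eigenvalue branch of $K+yWW^*$, $y\in\R$, would be constant. Its derivative is $\|W^*v\|^2$ for a unit eigenvector $v$, so $K$ would have an eigenvector in $\ker W^*$.

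\emph{Step 1: the tangent spaces of $\mathcal N$.}
Put $S_0=S(0)$. The map $(K,W)\mapsto(K,L,S_0)$ takes values in the hypersurface $\det L=\det K\det S_0$. Fixing the data means fixing a product $\mathcal O$ of three unitary orbits in this hypersurface. The normal space of $\mathcal O$ consists of the Hermitian triples $(X,Y,Z)$ with
\begin{equation}\label{Comm}
[X,K]=0,\qquad [Y,L]=0,\qquad [Z,S_0]=0 .
\end{equation}
Every complex-valued $\R$-linear functional of a variation $(\dot K,\dot W)$ has a unique expression $\tr(\Lambda_0\dot K)+\tr(\Lambda_1\dot W)+\tr(\Lambda_2\dot W^*)$. For the functional $\tr(X\dot K)+\tr(Y\dot L)+\tr(Z\dot S_0)$ we find
\begin{equation}\label{Lambda}
\begin{gathered}
\Lambda_0=X+Y-K^{-1}WZW^*K^{-1},\\
\Lambda_1=W^*Y+ZW^*K^{-1},\qquad \Lambda_2=YW+K^{-1}WZ .
\end{gathered}
\end{equation}
If these matrices vanish, then $XK+YL=\Lambda_0K+\Lambda_2W^*=0$. Thus $XK$ commutes with both $K$ and $L$, and so it is a scalar. This scalar determines $X$ and $Y$, and also $Z$, because $W$ is injective. Hence $(X,Y,Z)$ is a multiple of the normal $(K^{-1},-L^{-1},S_0^{-1})$ of the hypersurface.

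Our map is therefore transversal to $\mathcal O$ within the hypersurface. It follows that $\mathcal N$ is a manifold. Moreover, every complex-valued functional vanishing on its tangent space is given by \eqref{Lambda} for some complex matrices $X,Y,Z$ satisfying \eqref{Comm}.

For such a functional put $G_z=(z+K)^{-1}$ and
\begin{equation}\label{DefM}
M(z)=(\Lambda_1-W^*\Lambda_0)G_zW-W^*G_z(\Lambda_2-\Lambda_0W).
\end{equation}
With $H=S_0Z=ZS_0$, formulas \eqref{Lambda} give
\[
\Lambda_1-W^*\Lambda_0=HW^*K^{-1}-W^*X,\qquad \Lambda_2-\Lambda_0W=K^{-1}WH-XW .
\]
The terms with $X$ cancel in \eqref{DefM}, and $zW^*K^{-1}G_zW=S_0-S(z)$. Hence
\begin{equation}\label{Gauge}
zM(z)=-[H,S(z)] .
\end{equation}

\emph{Step 2: a factorization that persists.}
The polynomial $\chi$ is monic in $z$, and we take its factors monic in $z$. Choose $(K,W)\in\mathcal N$ for which $\chi$ has the least number of irreducible factors, counted with multiplicity. Suppose, for a contradiction, that $\chi=\chi'\chi''$ with coprime nonconstant $\chi'$ and $\chi''$.

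By (P2) and Gauss's lemma, this splits the characteristic polynomial of $S$ into coprime nonconstant factors over $\C(z)$. Let $\Pi(z)$ be the spectral projection belonging to $\chi'$. It is a polynomial in $S$ with coefficients in $\C(z)$, it differs from $0$ and $I_p$, and
\begin{equation}\label{PartDet}
\det\bigl(S(z)|_{\operatorname{ran}\Pi(z)}\bigr)=\frac{\chi'(z,1)}{\chi'(z,0)} .
\end{equation}
For all but finitely many real $x$, the matrix $\Pi(x)$ is an orthogonal projection. So $\Pi^\vee=\Pi$, and $\Pi$ has no poles on $\R\cup\{\infty\}$.

Take a smooth curve $(K_t,W_t)$ in $\mathcal N$ passing through $(K,W)$ at $t=0$. The monic factors of $\chi_t$ have bounded coefficients. Along some sequence of nonzero $t\to0$, the irreducible factors of $\chi_t$ therefore converge to nonconstant polynomials with product $\chi$. By minimality, these limits are the irreducible factors of $\chi$. So along this sequence $\chi_t=\chi'_t\chi''_t$, with $\chi'_t\to\chi'$ and $\chi''_t\to\chi''$.

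The polynomials $\chi'_t(z,0)$ and $\chi'_t(z,1)$ are monic divisors of $\prod(z+\alpha_i)$ and $\prod(z+\beta_k)$. There are only finitely many such divisors, so eventually they do not depend on $t$. For generic $x>0$, consider the product of those eigenvalues of $S_t(x)$ that continue the eigenvalues of $S(x)$ on $\operatorname{ran}\Pi(x)$. It is a smooth function of $t$, and by \eqref{PartDet} it is eventually constant along our sequence. Its logarithmic derivative at $t=0$ must vanish. We conclude that
\begin{equation}\label{Vanish}
\tr\bigl(\Pi S^{-1}\dot S\bigr)\equiv0\quad\text{for every tangent vector of $\mathcal N$ at $(K,W)$.}
\end{equation}

\emph{Step 3: the projection is constant.}
Let $\oint$ denote $\frac1{2\pi\ii}$ times the integral over a positively oriented contour in the upper half-plane that surrounds all poles of $\Pi$ there. Let $\Pi_+$ be the sum of the principal parts of $\Pi$ at these poles, so that $\Pi=\Pi(\infty)+\Pi_++\Pi_+^\vee$. Put $\Xi(\zeta)=\zeta^{-1}\Pi(\zeta)S(\zeta)^{-1}$. By \eqref{Vanish}, Step~1 applies to the functional $\oint\tr(\Xi\dot S)\,d\zeta$. For this functional
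\[
\Lambda_0=-\oint G_\zeta W\Xi W^*G_\zeta\,d\zeta,\qquad
\Lambda_1=\oint\Xi W^*G_\zeta\,d\zeta,\qquad
\Lambda_2=\oint G_\zeta W\Xi\,d\zeta,
\]
and therefore
\[
\Lambda_1-W^*\Lambda_0=\oint\Pi(\zeta)W^*G_\zeta\,\frac{d\zeta}\zeta,\qquad
\Lambda_2-\Lambda_0W=\oint G_\zeta W\,\Pi(\zeta)\,\frac{d\zeta}\zeta .
\]
We have $W^*G_\zeta G_zW=(S(z)-S(\zeta))/(\zeta-z)$ and $[\Pi(\zeta),S(\zeta)]=0$. So for $z>0$,
\[
zM(z)=\oint\frac{z\,[\Pi(\zeta),S(z)]}{\zeta(\zeta-z)}\,d\zeta=[\Pi_+(0)-\Pi_+(z),S(z)] .
\]
Comparison with \eqref{Gauge} shows that $\Phi(z)=\Pi_+(z)-\Pi_+(0)-H$ commutes with $S(z)$, and then so does $\Phi^\vee(z)$. The constant Hermitian matrix $\Pi-\Phi-\Phi^\vee$ is scalar by (P1). After adding a real scalar to $\Phi$, we have $\Pi=\Phi+\Phi^\vee$.

As $\Pi$ is a polynomial in $S$, it commutes with $\Phi$ and $\Phi^\vee$. On the real line we thus have $\Phi=\frac12\Pi+\ii\operatorname{Im}\Phi$ with commuting terms, and
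\[
\exp(4\pi\ii\,\Phi)=\exp(2\pi\ii\,\Pi)\exp(-4\pi\operatorname{Im}\Phi)=\exp(-4\pi\operatorname{Im}\Phi).
\]
The left-hand side is bounded and holomorphic in the closed lower half-plane, and the right-hand side is Hermitian. By reflection and Liouville's theorem, both are constant. Hence $\Phi-\Phi^\vee$ is constant, which forces $\Pi_+=0$. So $\Pi$ is a constant nontrivial projection commuting with $S$, contrary to (P1).
\end{proof}

We turn to Theorem~\ref{ThmDet}. The construction of determinantal representations from divisors follows Vinnikov \cite{Vin} and Helton and Vinnikov \cite{HV}, and we express it through trace forms as Hanselka \cite{Han} does. On a curve of genus $g$ it provides $2^g$ real representations. The next lemma, a consequence of the classical addition formula, will show that at least one of them is $m$-cyclic. For theta functions and Jacobians we refer to \cite{Mum}.

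\begin{lemma}\label{LemTheta}
Let $\tau$ be a symmetric $g\times g$ matrix with $\operatorname{Im}\tau\succ0$, and let
\[
\theta(\zeta;\tau)=\sum_{k\in\Z^g}\exp\bigl(\pi\ii\,k^{\rm T}\tau k+2\pi\ii\,k^{\rm T}\zeta\bigr).
\]
For every $\zeta\in\C^g$ there is an $\varepsilon\in\{0,1\}^g$ with $\theta(\zeta+\varepsilon/2;\tau)\ne0$.
\end{lemma}

\begin{proof}
For $\sigma\in\{0,1\}^g$ let $\theta_\sigma(\zeta)$ be the part of the series with $k\equiv\sigma\pmod2$. Then $\theta(\zeta+\varepsilon/2;\tau)=\sum_\sigma(-1)^{\varepsilon^{\rm T}\sigma}\theta_\sigma(\zeta)$. If all these numbers vanish, so do all $\theta_\sigma(\zeta)$. Multiplying two series, and passing to the sum and the difference of their indices, gives
\[
\theta(\zeta+\eta;2\tau)\,\theta(\zeta-\eta;2\tau)=\sum_\sigma\theta_\sigma(\zeta)\theta_\sigma(\eta).
\]
The left-hand side would then vanish for all $\eta$, which is impossible.
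\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDet}]
\emph{Step 1: the curve.}
For real $y$ the polynomial $\chi_0(\cdot,y)$ is monic with real zeros, so $\chi_0$ has real coefficients. Let $\Sigma$ be the compact Riemann surface of $\chi_0=0$, let $g$ be its genus, and let $P\mapsto\bar P$ be its complex conjugation. For a meromorphic function $h$ on $\Sigma$ put $\bar h(P)=\overline{h(\bar P)}$. The functions $z$ and $\rho=-1/y$ have degrees $q$ and $mq$. Denote their polar divisors by $P_\infty$ and $Q$.

For all but finitely many $P$, the number $\rho(P)$ is an eigenvalue of $T(z(P))$. Since $T$ is Hermitian on $\R$, every point over $\R\cup\{\infty\}$ is fixed by the conjugation. The fixed set is a smooth curve, so $z$ is unramified at these points. The ramification divisor of $z$ therefore has the form $E+\bar E$, and $\deg E=g-1+q$ by the Riemann--Hurwitz formula.

Furthermore, $T$ vanishes at infinity and has only simple negative poles, with residues $\succeq0$. Hence $\rho$ vanishes over $\infty$, and its poles are simple, lie over negative numbers, and have positive residues in the coordinate $z$.

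\emph{Step 2: the pair of a divisor.}
Let $D$ be any divisor with $D+\bar D=E+\bar E$. Its support contains no real point. Write $\mathcal L(D)=\{h:(h)\ge-D\}$ and $\Tr h(x)=\sum_{z(P)=x}h(P)$. Recall that $\Tr h$ is holomorphic at $x\in\C$ if $h\,dz$ is holomorphic over $x$.

For $h,h'\in\mathcal L(D)$, the function $\Tr(h\bar h')$ thus has no finite poles. It is also finite at infinity, so it is constant. Evaluation at real points shows that it is an inner product on $\mathcal L(D)$. By the Riemann--Roch theorem we can choose $q$ orthonormal functions $h_1,\dots,h_q\in\mathcal L(D)$. Define
\[
\widetilde T=\bigl[\Tr(\rho\,\bar h_ih_j)\bigr]_{i,j=1}^q .
\]
If $P_1,\dots,P_q$ are the points over $x\in\R\cup\{\infty\}$, then the matrix $U(x)=[h_j(P_a)]_{a,j}$ is unitary, and
\begin{equation}\label{Diag}
\widetilde T(x)=U(x)^*\diag\bigl(\rho(P_1),\dots,\rho(P_q)\bigr)U(x).
\end{equation}
The function $\widetilde T$ has no nonreal poles. By \eqref{Diag} it vanishes at infinity, its poles are simple and negative, and its residues are $\succeq0$. The rank of the residue at $x$ is the number of points of $Q$ over $x$. Factoring the residues, we obtain
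\[
\widetilde T(z)=\widetilde W^*(z+\widetilde K)^{-1}\widetilde W,\qquad \widetilde K=\diag\bigl(-z(P)\bigr)_{P\in Q}\succ0 .
\]
Since $Q$ is the divisor of zeros of $y$ and $\chi_0$ is monic in $z$, we have $\det(z+\widetilde K)=\chi_0(z,0)$. By \eqref{Diag}, $\det(I_q+y\widetilde T(z))=\chi_0(z,y)/\chi_0(z,0)$. In particular $\widetilde W$ has rank $q$. So $(\widetilde K,\widetilde W)$ is a pair of size $(mq,q)$ whose polynomial is $\chi_0$. It has two further properties.

(a) \emph{If $D$ is linearly equivalent to $\bar D$, then the pair can be chosen real.} Let $D-\bar D=(f)$. The function $f\bar f$ is constant, and it is positive at real points, so we may assume $f\bar f=1$. Then $h\mapsto\bar h/f$ is an antiunitary involution of $\mathcal L(D)$. Choose the $h_j$ among its fixed vectors. The matrix $\widetilde T=[\Tr(\rho fh_ih_j)]$ is then symmetric. Its residues are therefore real, and $\widetilde W$ can be taken real.

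(b) \emph{If the pair is not $m$-cyclic, then $\mathcal L(D+(m-1)P_\infty-Q)\ne0$.} Suppose that $\sum_{j<m}(-\widetilde K)^j\widetilde Wu_j=0$, where $u(z)=\sum_{j<m}u_jz^j\not\equiv0$. Then $(z+\widetilde K)^{-1}\widetilde Wu(z)$ is a polynomial, and hence so is $\widetilde T(z)u(z)$. By \eqref{Diag}, the function $h=[\,h_1\ \cdots\ h_q\,]\,u(z)$ vanishes at every point of $Q$. It is not identically zero, because $U(x)$ is unitary. This proves (b).

\emph{Step 3: the choice of $D$.}
The divisor in (b) has degree $g-1$. If $g=0$, the choice $D=E$ therefore completes the proof.

Let $g\ge1$, and identify the Jacobian with $H_1(\Sigma,\R)/H_1(\Sigma,\Z)$. The conjugation reverses the intersection form, so its $(-1)$-eigenspace in $H_1(\Sigma,\R)$ is Lagrangian. The integer points of this eigenspace form a primitive sublattice. Choose a canonical homology basis whose first $g$ cycles generate it. The Jacobian becomes $\C^g/(\Z^g+\tau\Z^g)$, and the classes of the divisors $\Delta-\bar\Delta$ with $\deg\Delta=0$ fill the real torus $\mathbb T=\R^g/\Z^g$.

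The class of $\bar E-E$ lies in $\mathbb T$, as we see by subtracting from $\bar E$ a multiple of a real point. For $D=E+\Delta-\bar\Delta$, the hypothesis of (a) reads $2[\Delta-\bar\Delta]=[\bar E-E]$. Its solutions in $\mathbb T$ form a coset of $\frac12\Z^g/\Z^g$. By Riemann's theorem, the effective classes of degree $g-1$ form a translate of the zero set of $\theta(\cdot\,;\tau)$. Lemma~\ref{LemTheta} thus gives a solution for which the class of $D+(m-1)P_\infty-Q$ is not effective. By (a) and (b), the corresponding pair can be chosen real and is $m$-cyclic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHorn}]
Clearly (ii) implies (i).

Assume (i). Proposition~\ref{ProNec} gives \eqref{Horn}. Suppose that equality holds for some triple, and let $d=d(\cJ)$. Then $\C^N$ is the orthogonal sum of two common invariant subspaces of dimensions $r$ and $N-r$, on which $WW^*$ has ranks $d$ and $p-d$. Since the Krylov matrix is nonsingular, $r\le md$ and $N-r\le m(p-d)$. As $N=mp$, this forces $r=md$. So (iii) holds.

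Assume (iii), and put the weights \eqref{Weights} on three generic flags. By (S2) and (iii), every subspace $U$ has $\deg U\ge0$. Moreover, if $\deg U=0$, then $\dim U$ is $m$ times the number of nonzero weights $w^2_i$ with $i\in\pos_2U$. Choose a maximal chain $0=U_0\subset U_1\subset\dots\subset U_l=\C^N$ of subspaces of degree zero.

Each quotient $U_a/U_{a-1}$ inherits three flags, with the weights $w^s_i$ for $i\in\pos_sU_a\setminus\pos_sU_{a-1}$. For $U_{a-1}\subseteq U\subseteq U_a$ we have $\deg(U/U_{a-1})=\deg U$. By maximality of the chain, the inherited triple is stable. In this way the data are partitioned into data of sizes $(mp_a,p_a)$, with $\sum_ap_a=p$, each of which is carried by a stable triple.

By Propositions~\ref{ProIrr} and~\ref{ProCurve}, the $a$th part belongs to a pair with polynomial $\chi_a^{k_a}$, where $\chi_a$ is irreducible. The degrees of $\chi_a$ in $z$ and $y$ are $mp_a/k_a$ and $p_a/k_a$. By Theorem~\ref{ThmDet}, $\chi_a$ is the polynomial of a real $m$-cyclic pair. Take the direct sum of $k_a$ copies of this pair, over all $a$. The result is a real $m$-cyclic pair with polynomial $\prod_a\chi_a^{k_a}$, and hence with the given data. This proves (ii).
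\end{proof}

\begin{remark}\label{RemScale}
Multiply all $\beta_k$ by $t$ and $\kappa_1,\dots,\kappa_p$ by $t^m$. This preserves \eqref{Prod}, and it multiplies the ratio of the right side of \eqref{Horn} to the left side by $t^{md(\cJ)-r}$. So (iii) says precisely that \eqref{Prod} and the weak inequalities \eqref{Horn} hold for the rescaled data for all $t$ near $1$.
\end{remark}

\section{Main results}\label{SecMain}

From now on $n\ge2$, $m=\lfloor n/2\rfloor$ and $N=mp$. To pass from pairs to polynomials we use the criterion of Zhan and Dyachenko, which is also recalled in \cite[Theorems 3.3 and 3.4]{Zhan}.

\begin{theorem}\label{ThmZD}\cite[Theorems 4.4 and 4.10]{ZD}
Let $F$ be monic of degree $n$, with $\det F_e\not\equiv0$ and with $R=F_oF_e^{-1}$ self-adjoint. Then $F$ is Hurwitz stable if and only if $R$ has an expansion $R(z)=R_\infty+\sum_{j\ge0}(-1)^js_jz^{-j-1}$ at infinity in which
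\[
H_0=[s_{i+j}]_{i,j=0}^{m-1}\succ0,\qquad H_1=[s_{i+j+1}]_{i,j=0}^{m-1}\succ0,
\]
and in which $R_\infty\succ0$ if $n$ is odd.
\end{theorem}

\begin{lemma}\label{LemReal}
The quotients $F_oF_e^{-1}$ with $F\in\cH_{n,p}$ are exactly the functions
\begin{equation}\label{Real}
R(z)=R_\infty+V^*(z+K)^{-1}V,
\end{equation}
where $(K,V)$ is an $m$-cyclic pair of size $(N,p)$, $R_\infty\succ0$ for odd $n$, and $R_\infty=0$ for even $n$. Here $\det F_e(z)$ is a nonzero multiple of $\det(z+K)$. We have $A_1=R_\infty^{-1}$ for odd $n$ and $A_1=V^*V$ for even $n$. If $K$, $V$ and $R_\infty$ are real, then $F$ can be taken real.
\end{lemma}

\begin{proof}
Let $F\in\cH_{n,p}$. For odd $n$, the leading terms of $F_o=RF_e$ give $R_\infty A_1=I_p$. So in both cases $F_e$ can be made monic by a constant right factor. Call the result $P$, and write $(-1)^mP(-z)=I_pz^m+\sum_{j<m}P_jz^j$. That $RP$ is a polynomial means
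\begin{equation}\label{Rec}
s_{i+m}+\sum_{j<m}s_{i+j}P_j=0,\qquad i\ge0 .
\end{equation}
Let $C$ be the block companion matrix with blocks $I_p$ just below the diagonal and with last block column $(-P_j)_{j<m}$. Let $B$ be the first block column of $I_N$. By \eqref{Rec}, $H_1=H_0C$ and $s_j=B^*H_0C^jB$ for all $j$. Put
\[
K=H_0^{1/2}CH_0^{-1/2}=H_0^{-1/2}H_1H_0^{-1/2}\succ0,\qquad V=H_0^{1/2}B .
\]
Then $s_j=V^*K^jV$, the Krylov matrix of $(K,V)$ is $H_0^{1/2}$, and $\det P(z)=\det(z+K)$.

Conversely, let \eqref{Real} be given. Define $P_0,\dots,P_{m-1}$, and with them $P$, by $K^mV+\sum_{j<m}K^jVP_j=0$. Then \eqref{Rec} holds and $K$ is similar to $C$. Put $F_e=P$ for even $n$, $F_e=PR_\infty^{-1}$ for odd $n$, and $F_o=RF_e$. This defines a monic polynomial $F$ of degree $n$ with the stated $A_1$. The Krylov matrix gives congruences of $H_0$ to $I_N$ and of $H_1$ to $K$. So $F$ is Hurwitz stable by Theorem~\ref{ThmZD}.
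\end{proof}

For $F\in\cH_{n,p}$, Lemma~\ref{LemReal} shows that $A_1\succ0$ and $A_{n-1}A_n^{-1}=R(0)\succ0$. Hence the matrix $\Gamma_F$ in \eqref{Gamma} has positive eigenvalues.

\begin{definition}
The \emph{Hermite--Biehler data} $(\alpha,\beta,\gamma)$ of $F\in\cH_{n,p}$ are three nonincreasing lists of positive numbers:
\begin{itemize}
\item $-\alpha_1,\dots,-\alpha_N$ are the zeros of $F_e$;
\item $-\beta_1,\dots,-\beta_N$ for odd $n$, or $-\beta_{p+1},\dots,-\beta_N$ for even $n$, are the zeros of $F_o$;
\item $\gamma_1,\dots,\gamma_p$ are the eigenvalues of $\Gamma_F$.
\end{itemize}
In products, a term whose index lies outside these ranges is read as $1$.
\end{definition}

\begin{theorem}[\textit{Hermite--Biehler theorem for matrix polynomials}]\label{ThmMain}
Let $\alpha,\beta,\gamma$ be nonincreasing lists of positive numbers, indexed as above. They are the Hermite--Biehler data of some $F\in\cH_{n,p}$ if and only if the following conditions hold.
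\begin{enumerate}
\item[(a)] $\prod_k\beta_k=\prod_i\alpha_i\prod_j\gamma_j$, and $\gamma_p>1$ if $n$ is odd.
\item[(b)] For every Horn triple $(\cI,\cJ,\cK)$ in $\{1,\dots,N\}$, subject to $d(\cK)=d(\cJ)$ if $n$ is even,
\[
\prod_{k\in\cK}\beta_k\le\prod_{i\in\cI}\alpha_i\prod_{j\in\cJ}\gamma_j .
\]
\item[(c)] The inequality in {\rm(b)} is strict unless $\#\cJ=m\,d(\cJ)$.
\end{enumerate}
In this case $F$ can be chosen with real coefficients. Moreover, $A_1$ and $A_{n-1}A_n^{-1}$ may be prescribed as any two positive definite matrices for which \eqref{Gamma} has the eigenvalues $\gamma_j$. If both matrices are real, $F$ can still be chosen real.
\end{theorem}

\begin{proof}
First let $n$ be odd. For $R$ as in \eqref{Real} put $W=VA_1^{1/2}$. The pair $(K,W)$ is $m$-cyclic, and its function $S$ equals $A_1^{1/2}RA_1^{1/2}$. Hence $\det(z+L)=\det F_o(z)$, and $S(0)$ is similar to $\Gamma_F$. So the data of the pair are $\alpha$, $\beta$ and $\kappa=(\gamma_1,\dots,\gamma_p,1,\dots,1)$. Conversely, by Lemma~\ref{LemReal} every $m$-cyclic pair arises in this way, with any $A_1\succ0$. The equivalence now follows from Theorem~\ref{ThmHorn}.

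Now let $n$ be even. Let $c$ be larger than all $\alpha_i$, $\beta_k$ and $1/\gamma_j$, and put
\[
\beta^c=(\underbrace{c,\dots,c}_{p},\beta_{p+1},\dots,\beta_N),\qquad
\kappa^c=(c\gamma_1,\dots,c\gamma_p,1,\dots,1).
\]
Suppose that $(\alpha,\beta,\gamma)$ belongs to $F$. The pair $(K,W)$ with $W=(c-K)^{1/2}VA_1^{-1/2}$ is $m$-cyclic, and
\begin{equation}\label{EvenS}
S(z)=(z+c)\,A_1^{-1/2}R(z)A_1^{-1/2}.
\end{equation}
Hence its data are $(\alpha,\beta^c,\kappa^c)$.

Conversely, let an $m$-cyclic pair have these data. The matrices $S(-c)$ and $L-c$ have the same nullity, which is $p$. Thus $S(-c)=0$, that is, $W^*(c-K)^{-1}W=I_p$. For any $A_1\succ0$ put $V=(c-K)^{-1/2}WA_1^{1/2}$. Then $V^*V=A_1$, and $R(z)=V^*(z+K)^{-1}V$ satisfies \eqref{EvenS}. Lemma~\ref{LemReal} gives $F\in\cH_{n,p}$ with Hermite--Biehler data $(\alpha,\beta,\gamma)$.

For the data $(\alpha,\beta^c,\kappa^c)$, inequality \eqref{Horn} is the one in (b) with an extra factor $c^{\,d(\cJ)-d(\cK)}$ on the right. Every Horn triple has $\lambda(\cJ)\subseteq\lambda(\cK)$, so $d(\cJ)\ge d(\cK)$. If $d(\cJ)>d(\cK)$, the inequality holds strictly for large $c$. So for large $c$, condition (iii) of Theorem~\ref{ThmHorn} is equivalent to (a)--(c).

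In both cases Theorem~\ref{ThmHorn} provides a real pair, and $A_1\succ0$ is arbitrary. Multiplying $W$ on the right by a unitary matrix, we can make $S(0)$ any Hermitian matrix with the required eigenvalues. An orthogonal factor suffices if that matrix is real. This prescribes $R(0)=A_{n-1}A_n^{-1}$ and proves the last assertions.
\end{proof}

In particular, the logarithms of the Hermite--Biehler data of $\cH_{n,p}$ form a convex cone. Forgetting $\gamma$ gives the following statement, which for $p=1$ is the classical interlacing.

\begin{corollary}\label{CorTwo}
Nonincreasing positive lists $\alpha$ and $\beta$, indexed as above, come from some $F\in\cH_{n,p}$ if and only if
\begin{equation}\label{Inter}
\beta_j>\alpha_j\quad\text{and}\quad\alpha_j>\beta_{j+p}
\end{equation}
whenever both sides are defined.
\end{corollary}

\begin{proof}
The triple $(\{j\},\{p+1\},\{j+p\})$ gives the second inequality. For the first, take $\cJ=\{1,\dots,N-1\}$, let $\cI=\cK$ be the complement of $\{j\}$, and use (a). Strictness comes from (c) if $m\ge2$, and from $\gamma_p>1$ if $n=3$.

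Conversely, assume \eqref{Inter} and sort the indices by their residues modulo $p$. In each residue class the two lists interlace strictly, so they define a stable scalar polynomial. Let $F$ be the diagonal matrix formed by these $p$ polynomials.
\end{proof}

For $p=2$ the remaining inequalities take a simple form.

\begin{corollary}\label{CorPolygon}
Let $p=2$. Merge the $\alpha_i$ and $\beta_k$ into one list $x_1\ge x_2\ge\dots\ge x_{2n-2}$, and put
\[
\ell_i=\log\frac{x_{2i-1}}{x_{2i}}\quad(1\le i\le n-1),\qquad \ell_n=\log\frac{\gamma_1}{\gamma_2}.
\]
For every $F\in\cH_{n,2}$ these numbers are the sides of a possibly degenerate $n$-gon:
\begin{equation}\label{Polygon}
\ell_i\le\sum_{j\ne i}\ell_j,\qquad i=1,\dots,n .
\end{equation}
Conversely, suppose that condition {\rm(a)} of Theorem~\ref{ThmMain} and \eqref{Inter} hold, and that all inequalities \eqref{Polygon} are strict. Then $(\alpha,\beta,\gamma)$ are the Hermite--Biehler data of a real $F\in\cH_{n,2}$.
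\end{corollary}

\begin{proof}
Pass to data $(\alpha,\beta,\kappa)$ of size $(N,2)$ as in the proof of Theorem~\ref{ThmMain}. For even $n$ this only adds a side of length zero. We claim that, under \eqref{Prod}, the weak inequalities \eqref{Horn} are equivalent to \eqref{Polygon} together with the weak form of \eqref{Inter}.

In logarithmic coordinates both conditions define finite unions of closed rational cones. Both are unchanged when $\alpha$ and $\beta$ are multiplied by a common factor. So we may assume that $a=\log\alpha$, $b=\log\beta$ and $k=\log\kappa$ are integer partitions. Then \eqref{Horn} is equivalent to $c^b_{ak}>0$ by \cite{Kly1,KT}.

Now consider the skew Schur polynomial in two variables,
\[
\sum_kc^b_{ak}\,s_k(u,v)=s_{b/a}(u,v)=\sum_\mu u^{|\mu|-|a|}\,v^{|b|-|\mu|}.
\]
Here $\max(a_i,b_{i+1})\le\mu_i\le\min(b_i,a_{i-1})$ for $1\le i\le N$, with $a_0=\infty$ and $b_{N+1}=0$. The sum is nonempty exactly when $b_j\ge a_j\ge b_{j+2}$ for all $j$. In that case the $\mu_i$ range independently over intervals whose lengths are the sides obtained from the merged list. So $s_{b/a}(u,u^{-1})$ is the character of the tensor product of the irreducible $SL_2$-modules with these highest weights. By the Clebsch--Gordan rule, it contains the module of highest weight $k_1-k_2$ exactly when \eqref{Polygon} holds. The required parity is ensured by \eqref{Prod}. This proves the claim, and with it the first assertion.

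Under the hypotheses of the converse, the conditions of the claim survive the rescaling in Remark~\ref{RemScale}. So Theorem~\ref{ThmHorn} applies.
\end{proof}

\begin{example}
The cubic polynomial in \cite[Example 3.10]{Zhan} has $\alpha=(12,20/3)$, $\beta=(108,12)$ and $\gamma=(9,9/5)$. By Theorem~\ref{ThmMain}, these $\alpha$ and $\beta$ occur together with $\gamma$ exactly when
\[
\gamma_1\gamma_2=81/5,\qquad 9\le\gamma_1<81/5 .
\]
The common zero $-12$ is therefore compatible with a whole interval of values of $\gamma_1$. The polynomial of \cite{Zhan} lies at the endpoint $\beta_1=\alpha_1\gamma_1$, where (c) permits equality.
\end{example}

\begin{example}
Let $p=2$, $n=5$, and
\[
\alpha=(32,16,4,1),\qquad\beta=(128,64,8,2),\qquad\gamma=(8t,8/t),\quad t\ge1 .
\]
Here $\ell_1=\dots=\ell_4=\log2$ and $\ell_5=2\log t$. By Corollary~\ref{CorPolygon}, these data occur for $t<4$ and do not occur for $t>4$. At $t=4$, conditions (a) and (b) and the strict interlacing \eqref{Inter} all hold. However, $\beta_2=\alpha_1\gamma_2$, and the triple $(\{1\},\{2\},\{2\})$ has order $1$ while $m\,d(\cJ)=2$. So these data do not occur. Thus (c) cannot be replaced by strict interlacing.
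\end{example}

The last example shows that, in contrast with the scalar case, the Hermite--Biehler data do not decide the stability of an individual polynomial.

\begin{example}\label{ExNoTest}
Define two monic $2\times2$ polynomials $F$ and $\widetilde F$ of degree $4$ by
\begin{align*}
F_e&=\diag\bigl((z+64)(z+16),\ (z+4)(z+1)\bigr),& F_o&=\diag(z+32,\ z+2),\\
\widetilde F_e&=\diag\bigl((z+64)(z+1),\ (z+16)(z+4)\bigr),& \widetilde F_o&=\diag(z+2,\ z+32).
\end{align*}
Both quotients are self-adjoint. The even parts have the same zeros, and so do the odd parts. In both cases $A_1=I_2$, and the matrix \eqref{Gamma} equals $\diag(1/32,1/2)$. By the scalar theorem $F$ is Hurwitz stable. The polynomial $\widetilde F$ is not, because $32$ does not lie between $4$ and $16$.
\end{example}

\end{document}
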